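# A Sharp Density Threshold for Volume-Independent Classical Shadows with Number Conservation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows determine all few-body observables of $V$ qubits from $O(\log V)$ samples, but their standard number-conserving versions need a power of $V$ at fixed filling. We show that for bosons this power disappears above a critical density, with no interactions and no phase reference. The protocol sends $N$ bosons from $V$ modes through a random passive interferometer with $m$ outputs and counts them. When $V/N+2V/m<1$, every few-body number-conserving correlator of an arbitrary state has an exactly unbiased estimator whose variance is bounded by local occupation moments, independently of $V$. When $V/N+2V/m>1$, a $k$-body correlator costs $\Theta(V^k)$ samples, even with optimal post-processing. With many outputs, the transition therefore lies at one boson per mode. We also prove that no passive protocol avoids the factor $V^k$ if it lacks empty input modes, or if the filling is below a constant times $1/\log V$.

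---

A classical shadow is a table of random measurement settings and outcomes, from which observables are estimated after the experiment is over [1]. For $V$ qubits, random single-qubit measurements estimate each few-body observable with a variance independent of $V$.

Number conservation forbids those measurements. Hearth, Flynn, Chandran and Laumann [2] replaced them by the All-Pairs protocol, a layer of random two-site gates for hard-core particles. A correlator that moves $k$ particles then costs $O(V^k)$ samples, a scaling they believed to be optimal. For sites holding up to $M$ atoms they proposed gates on $2M-1$ sites and left the analysis open.

The power of $V$ persists in related protocols. Fermionic orbital-rotation shadows can be independent of the number of modes, but their cost for few-body correlators grows with the number of particles [3–5]. For bosons, random interferometers give the variance bound $O(\|O\|_\infty^2V^{3\deg O})$ [6]. Homodyne and heterodyne shadows have no volume factor [7], but they need an external phase reference.

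Here we show that a dense Bose gas, in any state, can serve as its own phase reference. The "Spread-and-Count" protocol treats each copy of an $N$-boson state as follows.

1. Add $m-V$ empty modes to the $V$ system modes.
2. Apply a Haar-random $m$-mode interferometer. Let $W$ be its $m\times V$ block acting on the system modes.
3. Record the number $b_x$ of bosons in each output $x$.
4. Compute and store the normalized ground state $u\in\mathbb C^V$ of the matrix

$$h=W^\dagger DW,\qquad D=\mathrm{diag}\Big(\frac1{1+b_x}\Big).\tag{1}$$

Let $V\to\infty$ with $N/V\to\nu\in(0,\infty)$ and $m/V\to\delta\in[1,\infty)$. We prove that the cost of a $k$-body correlator falls from $\Theta(V^k)$ to $O(1)$ on entering the region

$$\frac1\nu+\frac2\delta<1 .\tag{2}$$

| Protocol | Particles | Resources | Sample complexity |
|---|---|---|---|
| Product [1] | qubits | number-changing gates | $3^{2k}$ |
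| Heterodyne [7] | bosons | phase reference | $O(1)$ |
| All-Pairs [2] | hard-core | two-site gates | $O(V^k)$ |
| Photonic shadows [6] | bosons | beam splitters | $\mathrm{poly}(V)$ |
| Spread-and-Count, $1/\nu+2/\delta>1$ | bosons | beam splitters, empty modes | $\Theta(V^k)$ |
| Spread-and-Count, $1/\nu+2/\delta<1$ | bosons | beam splitters, empty modes | $O(1)$ |

*Table I. Cost of one correlator that moves $k$ particles, chosen after the measurement, at fixed accuracy, filling and local occupation moments.*

Several earlier ideas enter. Empty modes are known to reduce the number of settings needed for tomography [8], and detection is known to create a relative phase between Fock states [9]. For a condensate input, the protocol is an instance of phase retrieval, which has sharp recovery thresholds [10–13]. The weight in Eq. (1) is the Poisson version of the optimal spectral weights of Ref. [14], and Eq. (2) agrees with the general stability criterion of Ref. [15]. Our contribution is to prove that this threshold governs shadow tomography of arbitrary many-body states, with matching bounds on the sample complexity.

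We first analyze the protocol on condensates, then use its symmetry to pass to all states, and finally state the bounds. Complete proofs are in the Supplemental Material.

*Background and Notation* — States $\rho$ act on $\mathrm{Sym}^N(\mathbb C^V)$. A *$k$-body string* is an operator

$$O=a_I^\dagger a_J=a^\dagger_{i_1}\cdots a^\dagger_{i_k}a_{j_1}\cdots a_{j_k},$$

where indices may repeat. We write $S$ for its set of modes, $n_i=a_i^\dagger a_i$ and $n_S=\sum_{i\in S}n_i$. For a vector $\psi$ we put $\psi_I=\psi_{i_1}\cdots\psi_{i_k}$. Rising and falling factorials are $(x)_l$ and $x^{\underline l}$.

A *passive protocol* draws an isometry $W$ independently for each copy, from any fixed distribution, and counts bosons at the outputs. Each copy yields one row $(W,\mathbf b)$ of the shadow table.

For the condensate $|\psi\rangle^{\otimes N}$, the counts are multinomial with probabilities $|(W\psi)_x|^2$, and

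$$\langle a_I^\dagger a_J\rangle_\psi=N^{\underline k}\,\bar\psi_I\psi_J .\tag{3}$$

Condensate projectors span all operators on $\mathrm{Sym}^N(\mathbb C^V)$. An identity that is linear in $\rho$ therefore holds for all states once it holds for condensates. This is the fixed-number form of the optical equivalence theorem. Inequalities do not transfer in this way, because the expansion coefficients can be negative and very large.

*The Spread-and-Count channel* — The usual snapshot is the detected Fock state evolved backward. With empty inputs, even its normalization is a permanent. We use the condensate in the orbital $u$ instead, which defines the channel

$$\mathcal M[\rho]=\mathbb E_\rho\big[(|u\rangle\langle u|)^{\otimes N}\big].$$

If the ground space of $h$ is degenerate, $u$ is chosen uniformly in it. The channel commutes with all rotations in $U(V)$.

*Analysis of the Channel* — Put $p=1/\delta$ and $\mu=\nu/\delta$. Let $b$ be geometric on $\{0,1,\dots\}$ with mean $\mu$, and let $\mathsf d=1/(1+b)$. For $\omega\ge0$ define

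$$g(\omega)=\mathbb E\,\frac1{\mathsf d+\omega},\qquad \Lambda(\omega)=\frac{1-p}{g(\omega)}-\omega,\qquad \lambda_*=\Lambda(0)=\frac{\delta-1}{\delta+\nu}.\tag{4}$$

**Proposition.** *In the region (2), the equation $\Lambda(\omega)=\lambda_*$ has a unique solution $\omega_*>0$. For any condensate input $\psi$,*

$$|\psi^\dagger u|^2\to\eta:=\frac{\omega_*}{\omega_*+\lambda_*}>0\quad\text{in probability.}$$

The proof is in Supp. I. On any few modes, $\sqrt{N/\eta}\,u$ then looks like the field $\sqrt N\psi$ plus Gaussian noise, up to a global phase. The noise variance is

$$s=\nu\,\frac{1-\eta}{\eta}.\tag{5}$$

Expanding Eq. (4) to first order in $1/\delta$ gives $\omega_*\to(\nu-1)/2$ as $\delta\to\infty$. In that limit,

$$\eta=\frac{\nu-1}{\nu+1},\qquad s=\frac{2\nu}{\nu-1}.$$

*Inverting the Channel* — Decompose Eq. (3) into spherical harmonics, $\langle O\rangle_\psi=\sum_{j=0}^kf_j(\psi)$. By Schur's lemma, $\mathcal M$ multiplies the $j$th harmonic by a number $\beta_j$, and the Proposition implies $\beta_j\to\eta^j$. The estimator is

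$$\hat O=\sum_{j=0}^k\frac{f_j(u)}{\beta_j}.\tag{6}$$

For distinct indices it is simply $\hat O=N^{\underline k}\,\bar u_Iu_J/\beta_k$.

Finding $u$ takes one $V\times V$ diagonalization per sample. Each observable then takes constant time, since $f_j(u)$ involves only the entries in $S$. The $\beta_j$ depend only on $(V,N,m)$ and can be calibrated by classical multinomial sampling.

*Sample Complexity* — Symmetry also forces the second moment of $\hat O$ to be the expectation value of a $2k$-body operator on $S$. This is what carries the variance bound from condensates to all states (Supp. II).

**Theorem 1.** *Fix $k,\nu,\delta$. There are constants $c,C>0$ such that the Spread-and-Count protocol has the following properties for all large $V$.*

*(a) Suppose $1/\nu+2/\delta<1$. For every $k$-body string $O$ and every $N$-boson state $\rho$, the estimator (6) satisfies*

$$\mathbb E_\rho\hat O=\langle O\rangle_\rho,\qquad \mathbb E_\rho|\hat O|^2\le C\,\big\langle(1+n_S)^{2k}\big\rangle_\rho .\tag{7}$$

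*If the $2k$ indices are distinct, then uniformly in $\rho$,*

$$\mathbb E_\rho|\hat O|^2=\Big\langle\prod_{i\in S}(n_i+s)\Big\rangle_\rho+o(1)\,\big\langle(1+n_S)^{2k}\big\rangle_\rho .\tag{8}$$

*(b) For all $\nu$ and $\delta$, an estimator built from $h$ satisfies Eq. (7) with $CV^k$ in place of $C$.*

*(c) Suppose $1/\nu+2/\delta>1$. Let $O$ have distinct indices and let $0<\varepsilon\le c$. There are states $\rho_\pm$ with $\langle O\rangle=\pm\varepsilon$ and $\langle(1+n_S)^{2k}\rangle\le C$ that cannot be told apart with success probability $2/3$ from fewer than $cV^k/\varepsilon^2$ rows.*

Ideal heterodyne detection obeys Eq. (8) with $s=1$. Above threshold, giving up the phase reference therefore costs only a constant factor. By median-of-means estimation [1], $O(\varepsilon^{-2}\log V)$ samples determine all $k$-body strings of a state with bounded local occupation moments.

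This also covers the multiple-occupancy problem of Ref. [2]. Suppose no site holds more than $M$ atoms. The identity $|0\rangle\langle0|=\sum_l(-1)^la^{\dagger l}a^l/l!$ expresses any number-conserving operator on $w$ sites through strings on those sites, and strings of order above $wM$ have zero expectation. In the region (2), all $w$-site reduced density matrices therefore follow from $O(\varepsilon^{-2}\log V)$ samples, for fixed $w$ and $M$.

The next result shows that every passive protocol needs both empty modes and a minimum density.

**Theorem 2.** *Fix $k$, let $V$ be large and let $N\ge k$. Consider any passive protocol, and suppose that $m=V$ or that $N(16+8\ln2N)\le V$. There are a $k$-body string $O$ and a number $\theta\ge c_k(N/V)^k$ with the following property. For each $0<t\le1$, two states with $\langle O\rangle=\pm t\theta$ cannot be told apart with success probability $2/3$ from fewer than $c_kV^k/t^2$ rows. These states obey $\langle a_i^{\dagger r}a_i^r\rangle\le C_{k,r}(N/V)^r$ for all $i$ and $r$.*

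Resolving a correlator on its natural scale $(N/V)^k$ thus takes $\Omega(V^k)$ samples in both cases. The lower bounds are proved in Supp. III.

*Experimental considerations* — The protocol needs number-resolving detection and a mesh of $O(V^2)$ beam splitters of depth $O(V)$ [16]. This is much deeper than All-Pairs, but the particles never interact.

The total number is read out in each shot, so Theorem 1 applies sector by sector when $N$ fluctuates. Uniform loss with survival probability $\tau$ commutes with the interferometer and multiplies $k$-body strings by $\tau^k$. It replaces $\nu$ by $\tau\nu$ in Eq. (2), up to an exponentially small bias from shots with atypical loss.

*Examples* — Take a lattice gas with $\nu=3$ and many outputs, so that $s=3$. In the Mott state, the second moment for $a_i^\dagger a_j$ tends to $36$, compared with $16$ for ideal heterodyne detection. The same estimator works in any other state at this filling.

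Hard-core and dilute gases lie outside the region (2), but they can be moved into it. Append $2V$ sites holding two atoms each. The combined filling is at least $4/3$, so $\delta=9$ suffices. The added atoms need no phase coherence.

*Outlook* — Number conservation does not by itself impose a volume factor on bosonic shadows. Three questions remain open here.

1. Theorem 1(c) concerns the Haar ensemble. We do not know whether another passive ensemble can remove the volume factor at a fixed filling below one.
2. We have not determined the scaling exactly on the boundary of (2).
3. Exact unbiasedness uses full $U(V)$ covariance. A version with shallow beam-splitter circuits would need a new argument.

Our results do not address hard-core atoms with interacting gates and no ancillas, which is the precise setting of the optimality remark in Ref. [2].

---

# Supplemental Material

| Symbol | Meaning |
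|---|---|
| $d\psi$ | uniform probability measure on unit vectors in $\mathbb C^V$ |
| $\mathbb E_\psi$ | average over a row when the input is the condensate $\psi$ |
| $\mathbb E_*=\int d\psi\,\mathbb E_\psi$ | average over a row for the maximally mixed input |
| $z=W\psi$ | output amplitudes of a condensate |
| $P_n$ | projector onto the outputs with exactly $n$ counts |

## I. The ground state of $h$

This section proves the Proposition. The Schur-complement strategy follows Refs. [10, 12]. Reference [12] treats noiseless data and weights with a density, and remarks on extensions to noisy data. Our weights are discrete and our counts are dependent, so we give a full proof.

### A. Statistics of the counts

The vector $z$ is uniform on the unit sphere of $\mathbb C^m$. Integrating the multinomial law over $z$ shows that $\mathbf b$ is uniform over all $(m)_N/N!$ patterns. Given $\mathbf b$, the vector $(|z_x|^2)$ is Dirichlet with parameters $1+b_x$.

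Let $\pi_n=\mu^n/(1+\mu)^{n+1}$. Counting patterns gives $\Pr(b_1=n,b_2=n')\to\pi_n\pi_{n'}$. Given $\mathbf b$, the variable $|P_nz|^2$ has mean $(1+n)\mathrm{Tr}P_n/(N+m)$ and variance $O(1/m)$. By exchangeability and Chebyshev's inequality, in probability,

$$\frac{\mathrm{Tr}P_n}{m}\to\pi_n,\qquad |P_nz|^2\to\frac{(1+n)\pi_n}{1+\mu}.\tag{S1}$$

Both families of limits sum to one. Since $g(0)=1+\mu$, it follows that for bounded $\varphi$,

$$\frac1m\mathrm{Tr}\,\varphi(D)\to\mathbb E\,\varphi(\mathsf d),\qquad z^\dagger\varphi(D)z\to\frac{\mathbb E[\varphi(\mathsf d)/\mathsf d]}{g(0)} .\tag{S2}$$

Next we determine the shape of $\Lambda$ in the region (2). With $y=1/(\mathsf d+\omega)$, the Cauchy–Schwarz inequality gives

$$(1/g)''=2\big[(\mathbb Ey^2)^2-\mathbb Ey\,\mathbb Ey^3\big]/g^3<0 .$$

So $\Lambda$ is strictly concave. Since $\mathsf d\le1$, we also have $\Lambda(\omega)\le1-p-p\omega$. Finally, $-g'(0)=\mathbb E(1+b)^2=(1+\mu)(1+2\mu)$, so

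$$\Lambda'(0)=\frac{(1-p)(1+2\mu)}{1+\mu}-1=\frac{\mu}{1+\mu}\Big(1-\frac1\nu-\frac2\delta\Big)>0 .$$

Hence $\Lambda$ has a unique maximum at some $\omega_e>0$, and it returns to the value $\lambda_*$ at a unique point $\omega_*>\omega_e$.

### B. Resolvent of a random compression

Let $L\subset\mathbb C^m$ be a uniformly random subspace of dimension $V-1$, independent of $(z,\mathbf b)$, with projector $\Pi$. Let $D_L$ be the compression of $D$ to $L$. Define $G(\lambda)=(D_L-\lambda)^{-1}$, extended by zero on $L^\perp$.

We use two published results.

- **Collins–Male [17].** Suppose deterministic Hermitian matrices $D$ converge strongly, meaning that normalized traces and norms of all polynomials converge. Let $\Pi$ be a uniformly random projector whose relative rank tends to $p\in(0,1)$. Then almost surely $(D,\Pi)$ converges strongly to a free pair. In particular, the spectra of self-adjoint polynomials in $D$ and $\Pi$ converge in Hausdorff distance.
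- **Haagerup–Larsen [18].** If $\mathsf x,\mathsf y$ are free, self-adjoint and traceless in a von Neumann algebra with a faithful normal tracial state, then $\mathsf y\mathsf x$ has spectral radius $\|\mathsf x\|_2\|\mathsf y\|_2$.

**Lemma 1.** *With probability tending to one, $D_L\ge\Lambda(\omega_e)-o(1)$. For $\omega>\omega_e$, $\lambda=\Lambda(\omega)$ and bounded functions $\varphi_1,\varphi_2$,*

$$z^\dagger\varphi_1(D)\big[G(\lambda)-(D+\omega)^{-1}\big]\varphi_2(D)z\to0\quad\text{in probability.}$$

*Proof.* Every subsequence has a further subsequence along which Eq. (S1) holds almost surely for all $n$. It suffices to work along such a subsequence and to condition on $(z,\mathbf b)$. The spectrum of $D$ lies in the support of $\mathsf d$, so $D$ converges strongly. Hence $(D,\Pi)$ converges strongly to a free pair $(\mathsf d,\mathsf p)$, with $\mathrm{tr}\,\mathsf p=p$.

Write $g=g(\omega)$ and define

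$$\mathsf x=1-\frac{(\mathsf d+\omega)^{-1}}g,\qquad\mathsf y=\mathsf p-p,\qquad\mathsf k=\mathsf p(\mathsf d-\lambda)+\frac pg(1-\mathsf p).$$

Both $\mathsf x$ and $\mathsf y$ are traceless. Using $(\lambda+\omega)g=1-p$, we find

$$\mathsf k(\mathsf d+\omega)^{-1}=\mathsf p\big[p+(1-p)\mathsf x\big]+p(1-\mathsf p)(1-\mathsf x)=p+\mathsf y\mathsf x .$$

The squared spectral radius of $\mathsf y\mathsf x$ is

$$p(1-p)\Big(-\frac{g'}{g^2}-1\Big)=p^2+p\Lambda'(\omega)<p^2 .$$

So $\mathsf k$ is invertible. It is block triangular with respect to $\mathsf p$, with a nonzero scalar in its second diagonal block. Therefore $\mathsf p(\mathsf d-\lambda)\mathsf p$ is invertible on the range of $\mathsf p$, with inverse

$$\mathsf k^{-1}\mathsf p=(\mathsf d+\omega)^{-1}\sum_{l\ge0}(-\mathsf y\mathsf x/p)^l\,(1+\mathsf y/p).\tag{S3}$$

As $\omega$ ranges over $(\omega_e,\infty)$, $\lambda$ covers $(-\infty,\Lambda(\omega_e))$. The limiting compression thus has no spectrum below $\Lambda(\omega_e)<1$. Strong convergence of $\Pi D\Pi+1-\Pi$ proves the first claim.

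Multiply Eq. (S3) by a function of $\mathsf d$ and take the trace. By freeness and cyclicity, every term containing $\mathsf y$ vanishes. The atom $d_n=1/(1+n)$ is isolated, so $P_n$ is a continuous function of $D$. Polynomial approximation then gives

$$\frac{\mathrm{Tr}(P_nG)}{\mathrm{Tr}P_n}\to\frac1{d_n+\omega}.$$

The law of $G$ is invariant under conjugation by unitaries that commute with $D$. We may therefore rotate each $P_nz$ independently and uniformly within the range of $P_n$. Under these rotations, $z^\dagger P_nGP_{n'}z$ has mean

$$\delta_{nn'}\,|P_nz|^2\,\frac{\mathrm{Tr}(P_nG)}{\mathrm{Tr}P_n}$$

and variance at most $\|G\|^2/\mathrm{Tr}P_n\to0$. This proves the second claim for the part of $z$ with $n\le n_0$. By Eq. (S1), the norm of the remaining part is arbitrarily small for large $n_0$, and $\|G\|$ stays bounded. ∎

### C. The lowest eigenvector

Given $(z,\mathbf b)$, the range of $W$ is a uniformly random $V$-dimensional subspace containing $z$. It therefore has the law of $\mathbb Cz+L$. The overlap $|\psi^\dagger u|^2=|z^\dagger Wu|^2$ depends only on $z$, $D$ and this range.

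For $\lambda$ below the spectrum of $D_L$, define

$$\Sigma(\lambda)=\min_{y\in L}\,(z+y)^\dagger(D-\lambda)(z+y).$$

The minimum is attained at $z+y=\xi_\lambda:=z-G(\lambda)(D-\lambda)z$. The function $\Sigma$ is concave, with $\Sigma'(\lambda)=-|\xi_\lambda|^2$.

If $\Sigma(\lambda_0)=0$, the form $D-\lambda_0$ is nonnegative on $\mathbb Cz+L$ and vanishes only along $\xi_{\lambda_0}$. In that case $Wu\propto\xi_{\lambda_0}$, and

$$|\psi^\dagger u|^2=\frac{|z^\dagger\xi_{\lambda_0}|^2}{-\Sigma'(\lambda_0)}.\tag{S4}$$

For $\lambda=\Lambda(\omega)$ with $\omega>\omega_e$, Eq. (S2) gives

$$z^\dagger\frac{D-\lambda}{D+\omega}z\to1-(\lambda+\omega)\frac{g(0)-g(\omega)}{\omega g(0)}=\frac{\lambda_*-\lambda}\omega .$$

Combining this with Lemma 1,

$$z^\dagger\xi_\lambda\to1-\frac{\lambda_*-\lambda}{\omega},\qquad\Sigma(\lambda)\to\frac{(\lambda+\omega)(\lambda_*-\lambda)}{\omega}.$$

The limit of $\Sigma$ is smooth in $\lambda$ and crosses zero at $\lambda_*$ with slope $-1/\eta$. With probability tending to one, $\Sigma$ therefore has a zero $\lambda_0\to\lambda_*$.

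Concavity traps $\Sigma'(\lambda_0)$ between difference quotients at fixed points on either side of $\lambda_*$, so $\Sigma'(\lambda_0)\to-1/\eta$. Since $G$ is bounded near $\lambda_*$, the vector $\xi_\lambda$ is uniformly Lipschitz there, so $z^\dagger\xi_{\lambda_0}\to1$. Equation (S4) now proves the Proposition. ∎

## II. Variance in an arbitrary state

### A. Covariant estimators

Square-integrable, phase-invariant functions on the unit sphere decompose as $\bigoplus_{j\ge0}\mathcal Y_j$. Here $\mathcal Y_j$ consists of the harmonic polynomials of bidegree $(j,j)$. These spaces are irreducible and pairwise inequivalent under $U(V)$. The polynomials of bidegree $(k,k)$ restrict to $\mathcal Y_0\oplus\dots\oplus\mathcal Y_k$ [19].

Each $f\in\mathcal Y_j$ equals $\mathrm{Tr}[F(\psi\psi^\dagger)^{\otimes j}]$ for a unique operator $F$ on $\mathrm{Sym}^j(\mathbb C^V)$. For a matrix $R$, put $f[R]=\mathrm{Tr}[FR^{\otimes j}]$. For example, $f=(\psi_1\bar\psi_2)^j$ gives $f[R]=R_{12}^j$.

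Let $R$ be either $uu^\dagger$ or $h$. In both cases $R$ is Hermitian with $\|R\|\le1$. Since $WU$ has the same law as $W$, the law of $R$ for input $U\psi$ is the law of $URU^\dagger$ for input $\psi$. Schur's lemma then gives, for $f\in\mathcal Y_j$,

$$\mathbb E_\psi f[R]=\beta_jf(\psi),\qquad\mathbb E_*|f[R]|^2=\kappa_j\int|f|^2d\psi,\qquad\kappa_j=\frac{\mathbb E_*|R_{12}|^{2j}}{\int|\psi_1\psi_2|^{2j}d\psi}.\tag{S5}$$

It also shows that terms with different $j$ are orthogonal under $\mathbb E_*$. Define $\hat O=\sum_{j\le k}f_j[R]/\beta_j$. For $R=uu^\dagger$ this is Eq. (6).

### B. Transfer from condensates

Let $\alpha=\sqrt N(\psi_i)_{i\in S}$. Let $\mathcal P$ be the span of the monomials $\bar\alpha_I\alpha_J$ with $|I|=|J|\le2k$. Its dimension is bounded in terms of $k$ alone.

**Lemma 2.** *Suppose that for input $\psi$ and a unit vector $\phi\perp\psi$,*

$$\psi^\dagger R\psi-\phi^\dagger R\phi\to\beta\ne0\quad\text{in probability.}$$

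*Then $\beta_j\to\beta^j$. For large $V$, the estimator $\hat O$ is unbiased in every state, the function $\Phi=\mathbb E_\psi|\hat O|^2$ belongs to $\mathcal P$, and*

$$\mathbb E_\rho|\hat O|^2\le C\,\big(\max_{j\le k}\kappa_j\big)\,\big\langle(1+n_S)^{2k}\big\rangle_\rho .$$

*Proof. Eigenvalues.* Take $\psi=(e_1+e_2)/\sqrt2$ and $\phi=(e_1-e_2)/\sqrt2$. By Eq. (S5), $\beta_j=\mathbb E_\psi(2R_{12})^j$, where

$$2R_{12}=\psi^\dagger R\psi-\phi^\dagger R\phi+\phi^\dagger R\psi-\psi^\dagger R\phi .$$

The law of $R$ is invariant under unitaries fixing $\psi$, so $\mathbb E_\psi|\phi^\dagger R\psi|^2\le1/(V-1)$. Bounded convergence gives $\beta_j\to\beta^j$. The estimator is thus defined for large $V$. It is unbiased on condensates, and hence on all states.

*Locality.* The quantity $|\hat O|^2$ is a sum of terms $\mathrm{Tr}[FR^{\otimes l}]$ with $l\le2k$. The map $F\mapsto\mathbb E_\psi\mathrm{Tr}[FR^{\otimes l}]$ is equivariant. The representation $\mathcal Y_j$ contains the weight $(j,-j,0,\dots,0)$, so it does not occur in $\mathrm{End}((\mathbb C^V)^{\otimes l})$ when $j>l$. Hence $\Phi$ is the restriction of a polynomial of bidegree $(2k,2k)$.

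Each $f_j$ is invariant under unitaries acting on the modes outside $S$, and so is $\Phi$. Averaging the polynomial over those unitaries leaves a polynomial in the entries on $S$ and in $\sum_{i\notin S}|\psi_i|^2=1-\sum_{i\in S}|\psi_i|^2$. Thus $\Phi\in\mathcal P$.

*Coefficients.* By Eq. (S5) and Hölder's inequality,

$$\int\Phi\,d\psi=\sum_{j\le k}\frac{\kappa_j}{|\beta_j|^2}\int|f_j|^2d\psi\le\Big(\max_{j\le k}\frac{\kappa_j}{|\beta_j|^2}\Big)\frac{N^{2k}(2k)!}{(V)_{2k}}\le C\max_{j\le k}\kappa_j .$$

Under $d\psi$, and with $w=|S|$, the vector $\alpha$ has density

$$\frac{(V-1)^{\underline w}}{(\pi N)^w}\Big(1-\frac{|\alpha|^2}{N}\Big)^{V-w-1}.$$

This is bounded below on the unit ball, uniformly for large $V$. Since $\Phi\ge0$, its $L^1$ norm on that ball is at most $C\max_j\kappa_j$. All norms on $\mathcal P$ are equivalent, so its coefficients obey a bound of the same form.

*Arbitrary states.* The second moment is linear in $\rho$. By Eq. (3), it is obtained from $\Phi$ by replacing each monomial $\bar\alpha_I\alpha_J$ of bidegree $(l,l)$ with $(N^l/N^{\underline l})\langle a_I^\dagger a_J\rangle_\rho$. Finally,

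$$|\langle a_I^\dagger a_J\rangle|\le\tfrac12\langle a_I^\dagger a_I+a_J^\dagger a_J\rangle\le\langle n_S^l\rangle .\qquad∎$$

### C. Proof of Theorem 1(a) and (b)

For (a), take $R=uu^\dagger$. Under $\mathbb E_*$ the vector $u$ is uniform up to phase, so $\kappa_j=1$. Also $\mathbb E_\psi|\phi^\dagger u|^2\le1/(V-1)$, so the Proposition gives $\beta=\eta$. Lemma 2 proves Eq. (7).

For distinct indices, $\bar\psi_I\psi_J$ is harmonic, so

$$|\hat O|^2=\Big(\frac{N^{\underline k}}{\beta_k}\Big)^2\prod_{i\in S}|u_i|^2 .$$

Up to a phase, $u=\sqrt Y\psi+\sqrt{1-Y}\,\phi$, where $Y\to\eta$ and $\phi$ is an independent uniform unit vector in $\psi^\perp$. At fixed $\alpha$, the entries of $\sqrt{N/\eta}\,u$ on $S$ therefore converge, with all moments, to $\alpha$ plus independent complex Gaussians of variance $s$. Hence

$$\Phi(\alpha)\to\prod_{i\in S}(|\alpha_i|^2+s).$$

Pointwise convergence in $\mathcal P$ implies convergence of the coefficients. The last step of Lemma 2 gives Eq. (8).

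For (b), take $R=h$. Given $(z,\mathbf b)$, the vector $W\phi$ is uniform in $z^\perp$. Equation (S2) gives

$$\psi^\dagger h\psi-\phi^\dagger h\phi\to\frac1{\mathbb E[1/\mathsf d]}-\mathbb E\,\mathsf d,$$

which is nonzero by the strict Jensen inequality. Unitary invariance and $\|h\|\le1$ give $\mathbb E_*|h_{12}|^{2j}\le j!/(V-1)_j$. Since $\int|\psi_1\psi_2|^{2j}d\psi=j!^2/(V)_{2j}$, we get $\kappa_j=O(V^j)$. Lemma 2 completes the proof. ∎

## III. Lower bounds

### A. Two hard states

Draw $\psi$ uniformly and measure its condensate with a passive protocol. Write $\langle\cdot\rangle_X$ for the posterior average given the row $X$. For two independent posterior samples, put $Q=|\psi^\dagger\psi'|^2$ and

$$q_k=\mathbb E_*\langle Q^k\rangle_X=\sum_{I,J\in[V]^k}\mathbb E_*\big|\langle\bar\psi_I\psi_J\rangle_X\big|^2 .\tag{S6}$$

**Lemma 3.** *Let $V$ be large in terms of $k$, let $N\ge k$, and put $\theta=N^{\underline k}/[4(V+k)_k]$. There is a string $O$ with distinct indices such that, for each $0<t\le1$, two states with $\langle O\rangle=\pm t\theta$ need at least $1/(14t^2q_k)$ rows to be told apart with success probability $2/3$. The states obey $\langle a_i^{\dagger r}a_i^r\rangle\le C_{k,r}(N/V)^r$. For the Haar ensemble, every string with distinct indices works.*

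*Proof.* There are $V^{\underline{2k}}$ pairs $(I,J)$ with all indices distinct. One of them contributes at most $q_k/V^{\underline{2k}}$ to Eq. (S6). For the Haar ensemble they all contribute equally.

Let $\rho_\pm$ be the mixtures of condensates with densities

$$\varrho_\pm(\psi)=\frac12+\frac{(V)_k}4\Big(|\psi_I|^2+|\psi_J|^2\pm2t\,\mathrm{Re}\,\psi_I\bar\psi_J\Big)\ge\frac12 .$$

We have $\int|\psi_I|^2d\psi=1/(V)_k$ and $\int|\psi_I\psi_J|^2d\psi=1/(V)_{2k}$. So the densities are normalized, and Eq. (3) gives $\langle O\rangle=\pm t\theta$. Their $L^2$ norms are bounded in terms of $k$, so the moment bound follows from Eq. (3) and the Cauchy–Schwarz inequality.

The laws of a row under $\rho_\pm$ have densities $\langle\varrho_\pm\rangle_X$ relative to the law for the maximally mixed input. Their relative entropy is at most their $\chi^2$ divergence, which for large $V$ satisfies

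$$\mathbb E_*\frac{\langle\varrho_+-\varrho_-\rangle_X^2}{\langle\varrho_-\rangle_X}\le2t^2\frac{(V)_k^2}{V^{\underline{2k}}}\,q_k\le3t^2q_k .$$

Relative entropy adds over rows. By Pinsker's inequality, success probability $2/3$ requires a total of at least $2/9$. ∎

Since $\theta\ge c_k(N/V)^k$, both Theorem 1(c) and Theorem 2 follow once we show that $q_k=O(V^{-k})$.

### B. The Haar ensemble

We use the second-moment method, as in Refs. [11, 13]. For particle counting, the second moment has a closed form.

**Lemma 4.** *Let $m\ge3$, $A=(m-1)/2$ and $V_c=AN/(N+A-1)$. If $V-1>V_c$, the Haar ensemble satisfies*

$$q_k^2\le\frac{(2k)!\,(V-1)}{(V-1-V_c)^{2k+1}} .$$

*Proof.* Let $\mathbb E_0$ average over a Haar isometry $W$ and an independent, uniformly random pattern $\mathbf b$. Let $\mathcal L_\psi$ be the density of a row for input $\psi$ relative to this law, and put $\mathcal L=\int\mathcal L_\psi\,d\psi$. By the Cauchy–Schwarz and Jensen inequalities,

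$$q_k^2=\big(\mathbb E_0\,\mathcal L\langle Q^k\rangle_X\big)^2\le\mathbb E_0\,\mathcal L^2\langle Q^{2k}\rangle_X=\iint Q^{2k}K\,d\psi\,d\psi',\tag{S7}$$

where $K=\mathbb E_0\,\mathcal L_\psi\mathcal L_{\psi'}$.

Put $z'=W\psi'$. Parseval's identity for independent uniform phases $\varphi_x$ gives

$$\sum_{\mathbf b}\binom N{\mathbf b}^2\prod_x|z_xz'_x|^{2b_x}=\mathbb E_\varphi\Big|\sum_xe^{i\varphi_x}z_xz_x'\Big|^{2N}.$$

The phases can be absorbed into the rows of $W$. Hence

$$K=\frac{(m)_N}{N!}\,\mathbb E\,|z^Tz'|^{2N}.$$

Up to a phase, $z'=\sqrt Q\,z+\sqrt{1-Q}\,y$ with $y$ uniform in $z^\perp$. With $\sigma=z^Tz$, we may therefore write

$$z^Tz'=\sqrt Q\,\sigma+\sqrt{(1-Q)(1-|\sigma|^2)}\;y_1,$$

where $y_1$ is one coordinate of an independent uniform unit vector in $\mathbb C^{m-1}$. Its phase is uniform, and $\mathbb E|y_1|^{2l}=l!/(2A)_l$.

For a standard complex Gaussian vector $\zeta\in\mathbb C^m$, the series $\sum_c\binom{2c}cx^c=(1-4x)^{-1/2}$ gives $\mathbb E|\zeta^T\zeta|^{2l}=4^l\,l!\,(m/2)_l$. Dividing by $\mathbb E|\zeta|^{4l}=(m)_{2l}$ gives $\mathbb E|\sigma|^{2l}=l!/(A+1)_l$. So $|\sigma|^2$ has the law $\mathrm{Beta}(1,A)$. Therefore

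$$\begin{aligned}\mathbb E|z^Tz'|^{2N}&=\sum_l\binom Nl^2Q^l(1-Q)^{N-l}\,\frac{l!\,(A)_{N-l}}{(A+1)_N}\,\frac{(N-l)!}{(2A)_{N-l}}\\&=\frac{N!}{(A+1)_N}\,\mathbb E\big[\gamma+(1-\gamma)Q\big]^N,\end{aligned}$$

where $\gamma$ has the law $\mathrm{Beta}(A,A)$. Expanding in powers of $Q$ gives

$$K=\frac{2A+N}{2A+2N}\sum_{l=0}^N\frac{(A)_l}{l!}\,Q^l\prod_{i=0}^{l-1}\frac{N-i}{N+A-1-i}.$$

Each factor in the product is at most $\vartheta=N/(N+A-1)\le1$. By Bernoulli's inequality,

$$K\le(1-\vartheta Q)^{-A}\le(1-Q)^{-V_c}.$$

Under $d\psi\,d\psi'$, the overlap $Q$ has density $(V-1)(1-Q)^{V-2}$. The right side of Eq. (S7) is thus at most $(V-1)(2k)!/(V-1-V_c)_{2k+1}$. ∎

Since $V_c/V\to(1/\nu+2/\delta)^{-1}$, Lemmas 3 and 4 prove Theorem 1(c), with $t=\varepsilon/\theta$.

If $m=V$, then $W$ is unitary, and $q_k$ does not depend on its distribution because $d\psi$ is invariant. In this case $V_c\le(V-1)/2$. This proves the first case of Theorem 2.

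### C. Arbitrary interferometers at low filling

**Lemma 5.** *Let $P(\zeta)=\prod_l(\zeta-\zeta_l)$ have degree at most $N$. Let $\langle\cdot\rangle$ average over the probability density $F\propto|P(\zeta)|^2e^{-|\zeta|^2}$ on $\mathbb C$. Then*

$$\sum_l\big\langle|\zeta-\zeta_l|^{-2}\big\rangle\le B:=4+2\ln2N .$$

*Proof.* Put $y_l=|\zeta-\zeta_l|^{-2}$. Each $\langle y_l\rangle$ is finite because $P(\zeta_l)=0$.

For every shift $c$, Jensen's inequality gives $\langle\ln[F(\zeta+c)/F(\zeta)]\rangle\le0$. Average this over the circle $|c|^2=r$. Jensen's formula gives

$$\sum_l\langle\ln^+(ry_l)\rangle\le r .\tag{S8}$$

Now write $y_l=\int_0^\infty\ln^+(ry_l)\,dr/r^2$, sum over $l$, and split the integral into three ranges.

- The range $1/2\le r\le N$ contributes at most $\ln2N$, by Eq. (S8).
- For $r>N$, use $\ln^+(ry)\le\ln^+(Ny)+\ln(r/N)$. This range contributes at most $N^{-1}\sum_l\langle\ln^+(Ny_l)+1\rangle\le2$.
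- The range $r<1/2$ contributes at most $\sum_l\langle y_l\mathbf 1_{y_l>2}\rangle$.

To bound the last term, note that the polynomial $P_l=P/(\zeta-\zeta_l)$ obeys the coherent-state bound

$$|P_l(\zeta)|^2e^{-|\zeta|^2}\le\frac1\pi\int|P_l(\zeta')|^2e^{-|\zeta'|^2}d^2\zeta'.$$

The disk $\{y_l>2\}$ has area $\pi/2$, so $\langle y_l\mathbf 1_{y_l>2}\rangle\le\frac12\langle y_l\rangle$. Adding the three ranges and rearranging proves the lemma. ∎

**Lemma 6.** *If $BN\le V/4$, every passive protocol satisfies $q_k\le4^k(k!)^2V^{-k}$.*

*Proof.* It suffices to treat a fixed isometry $W$. Let $v_x^\dagger$ be its nonzero rows, so that $\sum_xv_xv_x^\dagger=\mathbb 1$. In this proof, $\alpha$ is a standard complex Gaussian vector in $\mathbb C^V$ and $z_x=v_x^\dagger\alpha$.

For $n\le N$ bosons, record the outcome as an ordered list $X=(x_1,\dots,x_n)$. The ordering does not change the posterior. The list has probability $Z_X/(V)_n$, where $Z_X=\mathbb E\prod_l|z_{x_l}|^2$.

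Let $\langle\cdot\rangle_X$ be the Gaussian average with weight $\prod_l|z_{x_l}|^2/Z_X$. Under it, $\alpha/|\alpha|$ has the posterior law of $\psi$, and $|\alpha|^2$ is an independent $\mathrm{Gamma}(V+n)$ variable. Using the Euclidean norm on tensors, define

$$\Gamma_k(X)=\langle\alpha^{\otimes k}\otimes\bar\alpha^{\otimes k}\rangle_X,\qquad M_k(n)^2=\mathbb E_*\|\Gamma_k(X)\|^2 .$$

Then $q_k=M_k(N)^2/(V+N)_k^2$.

Let $X\setminus l$ be the list with entry $l$ removed, and put $\chi_l=Z_{X\setminus l}/Z_X=\langle|z_{x_l}|^{-2}\rangle_X$. We claim that

$$\sum_l\chi_l\,v_{x_l}v_{x_l}^\dagger\le B\,\mathbb 1 .\tag{S9}$$

To see this, fix a unit vector $e$, write $\alpha=\zeta e+\alpha_\perp$, and condition on $\alpha_\perp$. Each $z_{x_l}$ with $v_{x_l}^\dagger e\ne0$ has the form $(v_{x_l}^\dagger e)(\zeta-\zeta_l)$, and the other factors are constant. So

$$\sum_l\frac{|v_{x_l}^\dagger e|^2}{|z_{x_l}|^2}=\sum_l|\zeta-\zeta_l|^{-2},$$

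and Lemma 5 bounds its conditional average by $B$.

Put $f=\alpha^{\otimes(k-1)}\otimes\bar\alpha^{\otimes k}$. Gaussian integration by parts in the first tensor factor gives

$$\Gamma_k(X)=\langle\nabla_{\bar\alpha}f\rangle_X+\sum_l\chi_l\,v_{x_l}\otimes\langle z_{x_l}f\rangle_{X\setminus l}.$$

The first term is a sum of $k$ index permutations of $\mathbb 1\otimes\Gamma_{k-1}(X)$. Its norm is at most $k\sqrt V\,\|\Gamma_{k-1}(X)\|$.

By Eq. (S9), the squared norm of the second term is at most $B\sum_l\chi_l\|\langle z_{x_l}f\rangle_{X\setminus l}\|^2$. When we average this over $X$, the factor $Z_X$ cancels. Summing over lists $X'$ of length $n-1$, the average equals

$$\frac{Bn}{(V)_n}\sum_{X'}Z_{X'}\sum_x\|\langle z_xf\rangle_{X'}\|^2=\frac{Bn}{V+n-1}\,M_k(n-1)^2\le\frac14M_k(n-1)^2 .$$

The equality uses $\sum_xv_xv_x^\dagger=\mathbb 1$. Therefore

$$M_k(n)\le k\sqrt V\,M_{k-1}(n)+\tfrac12M_k(n-1),$$

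where the last term is absent for $n=0$. Taking maxima over $n\le N$ gives $\max_nM_k\le2k\sqrt V\max_nM_{k-1}$. Since $M_0=1$, induction gives $M_k(N)\le2^kk!\,V^{k/2}$, which proves the lemma. ∎

Lemmas 3 and 6 prove the second case of Theorem 2.
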